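\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\ips}{ips}
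\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relint}{relint}

\title{Degeneracy, Singularity Degree, and Jacobian Conditioning\\
for Projection onto Spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The nearest point in a spectrahedron can be computed by applying a semismooth
Newton method to a dual equation $F(y)=0$. Im, Jung, Torregrosa-Bel\'en and
Wolkowicz proved that, at a strictly complementary root, the Jacobian is
singular exactly when the nearest point is degenerate. We extend this
characterization to every feasible instance, including those where $F$ has no
root, and we determine how fast the Jacobian becomes singular. The best smallest
eigenvalue available at residual $\eps$ is of exact order $\eps^\rho$, and
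$\rho>1$ if, and only if, strong duality fails. For singularity degree $s$, the
possible values of $\rho$ are $0$ and the rationals in $[2/3,\,2-2^{-s}]$,
except that the interval $(4/3,3/2)$ is missing when $s=1$. When strong duality
fails, the rate is attained along almost every Newton path, and the normalized
Newton direction yields an exposing vector for facial reduction in the limit.
\end{abstract}

\noindent{\bf Key Words:} spectrahedra, degeneracy, Jacobian, singularity
degree, facial reduction.

\noindent{\bf AMS Subject Classification:} 90C22, 90C25, 90C31.

\section{Introduction}

Spectrahedra that arise from relaxations of discrete problems often contain no
positive definite matrix. Facial reduction, {\bf FR}, repairs this defect, and
the least number of steps that it needs is the singularity degree. Im, Jung,
Torregrosa-Bel\'en and Wolkowicz \cite{IJTW} study how the defect affects a
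semismooth Newton method for the best approximation problem, {\bf BAP}. Their
main theorem \cite[Theorem 5.6]{IJTW} says that, at a strictly complementary
Karush--Kuhn--Tucker (KKT) triple, the Jacobian is singular if, and only if, the
nearest point is degenerate. Without strict feasibility, however, a KKT triple
need not exist. In their experiments several eigenvalues of the Jacobian can
drift to zero, and an eigenvector for the smallest one is used to search for an
exposing vector.

Our aim is a form of this theorem that holds for every feasible instance. We ask
how many eigenvalues can vanish, how fast the smallest one must vanish, and
where its eigenvectors go.

\subsection{The Projection Problem and its Jacobians}

Let $\Sn$ be the space of real symmetric matrices with the trace inner product
and Frobenius norm. The data are $W\in\Sn$, $b\in\R^m$ with $m\ge1$, and a
surjective linear map $\cA:\Sn\to\R^m$. The BAP is
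\begin{equation}\label{eq:bap}
p^*=\min\{\tfrac12\|X-W\|^2: X\in\cF\},\qquad \cF=\{X\succeq0:\cA X=b\}.
\end{equation}
We assume only that $\cF\ne\emptyset$. The minimizer is $\bar X$, and
$s=\sd(\cF)$ is the singularity degree. With $P$ the projection onto $\Sn_+$, put
\[
Y(y)=W+\cA^*y,\quad X(y)=P(Y(y)),\quad Z(y)=X(y)-Y(y),\quad F(y)=\cA X(y)-b.
\]
Strong duality, which includes dual attainment, holds exactly when $F$ has a
root $\bar y$, and then $X(\bar y)=\bar X$ \cite[Theorem 3.1]{IJTW}. A root is
\emph{strictly complementary} if $Y(\bar y)$ is nonsingular. Semismooth Newton
methods take their matrices from
\[
\cJ(y)=\cA\,\partial P(Y(y))\,\cA^*,
\]
where $\partial P$ is the Clarke generalized Jacobian. We call the members of
$\cJ(y)$ \emph{Jacobians}. The best conditioning that any method can meet at
residual $\eps>0$ is measured by
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=\sup\{\lmin(J): J\in\cJ(y),\ \|F(y)\|\le\eps\}.
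\end{equation}
We prove the following.
\begin{enumerate}[(i)]
\item The point $\bar X$ is degenerate if, and only if, some limit of Jacobians
along a dual optimizing sequence is singular. The nullity of such a limit is at
most the number of implicitly redundant constraints plus the degeneracy left
after FR (Theorem~\ref{thm:limit}).
\item We have $\Lambda(\eps)\asymp\eps^\rho$ for a rational $\rho$. The exponents
that occur are exactly the rationals in Table~\ref{tab}
(Theorems~\ref{thm:rate} and~\ref{thm:all}).
\item If $F$ has no root, this rate is attained along almost every Newton path.
There the Newton direction yields an exposing vector, and the eigenvectors of
the smallest eigenvalue approach the span of the FR certificates
(Theorem~\ref{thm:path}).
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
singularity degree & $F$ has a root & $F$ has no root\\
\midrule
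$s=0$ & $\rho=0$ or $2/3\le\rho\le1$ & does not occur\\
$s=1$ & $\rho=0$ or $2/3\le\rho\le1$ & $1<\rho\le4/3$ or $\rho=3/2$\\
$s\ge2$ & $\rho=0$ or $2/3\le\rho\le1$ & $1<\rho\le2-2^{-s}$\\
\bottomrule
\end{tabular}
\caption{The possible exponents in $\Lambda(\eps)\asymp\eps^\rho$.}\label{tab}
\end{table}

Throughout, $c$ and $C$ are positive constants that may change from line to
line. We write $f\asymp g$ if $cg\le f\le Cg$ for all small positive values of
the argument.

\subsubsection{Related Results}

When a root exists, strict complementarity is already known to be dispensable.
Nondegeneracy is then equivalent to the nonsingularity of all members of
$\cJ(\bar y)$; see Zhao, Sun and Toh \cite{ZST}, and Chan and Sun \cite{CS} for
KKT systems. Feng, Ding and Li \cite{FDL} relate the existence of one nonsingular
generalized Jacobian at a KKT point to a weak strict Robinson constraint
qualification. For polyhedral projection, Ding, Feng and Li \cite{DFL} show that
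some root always carries a nonsingular generalized Jacobian, so that the
analogue of $\rho$ is $0$. These results concern singularity at a given
multiplier. They do not give the rate at which singularity sets in, and they do
not apply when there is no multiplier.

Sturm \cite{Sturm} bounds the distance to $\cF$ in terms of $s$, and this is the
source of our endpoint $2-2^{-s}$. Sremac, Woerdeman and Wolkowicz \cite{SWW}
relate $s$ to the rates at which eigenvalues of the matrix variable vanish along
a central path.

We borrow three techniques. Differentiation along semialgebraic curves is
standard in the study of asymptotic critical values; see \cite{KOS}. Building
near-optimal points from large multiples of FR certificates appears in
\cite{LMT}. Chains of $2\times2$ blocks that produce fractional powers are
familiar from \cite{BN} and from Sturm's example in \cite{Sturm}.

\subsection{Outline}

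Section~\ref{sec:back} collects the tools. Section~\ref{sec:dual} describes
near-optimal multipliers. Section~\ref{sec:limit} extends the degeneracy
theorem. Section~\ref{sec:rate} finds the rate of ill-conditioning and the
limiting eigenvectors. Section~\ref{sec:ex} constructs an instance for each
exponent, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Derivatives of the Residual}

Write $Y(y)=U\operatorname{Diag}(\mu)U^T$ with $U$ orthogonal and
$\mu_1\ge\dots\ge\mu_n$. Let $\alpha,\beta,\gamma$ index the positive, zero and
negative eigenvalues. For $h\in\R^m$ we always write $H=\cA^*h$ and
$\tilde H=U^THU$. Define symmetric matrices $J^+(y)$ and $J^-(y)$ by
\begin{equation}\label{eq:form}
h^TJ^\pm(y)h=\sum_{i,j}\Omega^\pm_{ij}\tilde H_{ij}^2,\qquad
\Omega^\pm_{ij}=\frac{\max(\mu_i,0)+\max(\mu_j,0)}{|\mu_i|+|\mu_j|},
\end{equation}
where $0/0$ means $1$ in $\Omega^+$ and $0$ in $\Omega^-$. The description of
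$\partial P$ in \cite[Proposition 2.2]{Sun} gives
\[
J^\pm(y)\in\cJ(y),\qquad
0\preceq J^-(y)\preceq J\preceq J^+(y)\preceq\cA\cA^*\quad\text{for all }J\in\cJ(y).
\]
The algorithm of \cite{IJTW} uses $J^-$. In the basis $U$, the directional
derivative $P'(Y;H)$ equals $\Omega^\pm\circ\tilde H$ outside the $\beta\beta$
block, and equals the positive semidefinite part of $\tilde H_{\beta\beta}$ on
that block \cite[Theorem 4.7]{SS}.

\begin{lemma}\label{lem:chain}
If $y(t)$ is a $C^1$ curve along which $\rank Y$ is constant, then
$\frac{d}{dt}F(y(t))=J^\pm(y(t))\,y'(t)$. On the open set where $\rank Y(y)$ is
maximal, $F$ is analytic and $\cJ(y)=\{F'(y)\}$.
\end{lemma}
\begin{proof}
Locally $\nul Y$ has a $C^1$ basis $N(t)$. Differentiating $YN=0$ gives
$N^TY'N=0$. Thus the $\beta\beta$ block of $Y'$ vanishes, and the formula for
$P'$ gives the first claim. Near a point of maximal rank the inertia is
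constant. Hence the spectral projector for the positive eigenvalues is analytic,
and so is $X(y)$. The first claim, applied to lines, gives $J^-=J^+=F'$ there.
\end{proof}

\subsection{Facial Reduction and Degeneracy}

Strict feasibility fails exactly when the \emph{auxiliary system}
\begin{equation}\label{eq:aux}
0\ne\cA^*\lambda\succeq0,\qquad b^T\lambda=0
\end{equation}
has a solution. We then call $\lambda$ a \emph{certificate} and $\cA^*\lambda$ an
\emph{exposing vector}. FR starts from $V_0=I$. Step $i$ finds $\lambda^i$ with
\[
b^T\lambda^i=0,\qquad 0\ne S_i:=V_{i-1}^T(\cA^*\lambda^i)V_{i-1}\succeq0,
\]
and sets $V_i=V_{i-1}Q_i$, where $Q_i$ is an orthonormal basis of $\nul S_i$. A
shortest run ends after $s$ steps with $V=V_s\in\R^{n\times r}$, where
$\range V=\range\hat X$ for every $\hat X\in\relint\cF$. We allow $r=0$. We use
two known facts.
\begin{itemize}
\item \cite[Theorem 3.3]{Sturm} For $X\succeq0$ in a bounded set,
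\begin{equation}\label{eq:sturm}
\dist(X,\cF)\le C\|\cA X-b\|^{2^{-s}}.
\end{equation}
\item \cite[Theorem 3.2]{IJTW} The reduced problem has a multiplier. That is,
there is $\hat y\in\R^m$ with
\begin{equation}\label{eq:red}
\bar X=VP(\hat Y)V^T,\qquad \hat Y=V^TY(\hat y)V,
\end{equation}
where $P$ now acts in order $r$. The reduced problem is \emph{strictly
complementary} if $\hat Y$ can be chosen nonsingular.
\end{itemize}

Four subspaces of $\R^m$ will matter:
\[
\begin{aligned}
\cE&=\operatorname{span}\{\lambda:\lambda\text{ solves \eqref{eq:aux}}\},&
\cD&=\{h:H\bar X=0\},\\
\cI&=\{h:V^THV=0\},&
\cN&=\{h:V^TH\bar X=0\}.
\end{aligned}
\]
They satisfy $\cE\subseteq\cD\cap\cI$ and $\cD+\cI\subseteq\cN$. The point
$\bar X$ is \emph{degenerate}, in the sense of Pataki used in \cite{IJTW}, if
$\cD\ne\{0\}$. The dimension of $\cI$ is the number of constraints that FR makes
redundant, called the \emph{implicit problem singularity} $\ips(\cF)$. Put
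$\bar R=V^T\bar XV$ and
\[
\bar\nu=\dim\{G\in V^T(\range\cA^*)V: G\bar R=0\}.
\]
Thus $\bar\nu$ measures the degeneracy of the solution $\bar R$ of the reduced
problem. Applying the rank--nullity theorem to $h\mapsto V^THV$ on $\cN$ gives
\[
\dim\cN=\ips(\cF)+\bar\nu .
\]
At a root, \eqref{eq:form} gives the known identity behind
\cite[Theorem 5.6]{IJTW}:
\begin{equation}\label{eq:root}
\nul J^-(\bar y)=\cD.
\end{equation}

\subsection{Semialgebraic Functions}

By the Tarski--Seidenberg theorem, $F$, $J^\pm$, $\Lambda$ and the value
functions below are semialgebraic. We use the following standard facts
\cite{BCR}. A semialgebraic map $(0,t_0)\to\R^k$ has, for small $t$, a convergent
Puiseux expansion with finitely many negative powers, and this expansion can be
differentiated term by term. A semialgebraic family of nonempty sets has a
semialgebraic selection. A semialgebraic subset of $\R$ of measure zero is
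finite.

\section{Characterization of Near-Optimality for the BAP}\label{sec:dual}

We use the value function, the duality gap, and the gain allowed by a residual
$t>0$:
\[
\begin{aligned}
v(u)&=\min\{\tfrac12\|X-W\|^2:X\succeq0,\ \cA X=b+u\}-p^*,\\
\theta(y)&=\tfrac12\|X(y)\|^2-b^Ty-\tfrac12\|W\|^2+p^*,\\
\omega(t)&=-\min\{v(u):\|u\|\le t\}.
\end{aligned}
\]
The function $v$ is closed and convex, and $v(0)=0$. The interior $\cU$ of its
domain is nonempty because $\cA$ is surjective. If $u\in\cU$ and $0<t\le1$, then
$tu\in\cU$.

\begin{lemma}\label{lem:dual}
The following hold.
\begin{enumerate}[(i)]
\item We have $\theta=v^*$, $\nabla\theta=F$, $F^{-1}(u)=\partial v(u)$,
$\inf\theta=0$, and
\begin{equation}\label{eq:gap}
\theta(y)=\tfrac12\|X(y)-\bar X\|^2+\ip{Z(y)}{\bar X},\qquad
\omega(t)=\min_y\{\theta(y)+t\|y\|\}.
\end{equation}
\item The matrices $X(y)$ and $V^TZ(y)V$ are bounded on $\{y:\theta(y)\le1\}$.
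\item If $F$ has a root, then $\omega(t)=O(t)$. Otherwise
$\omega(t)\sim ct^\kappa$ for a rational $\kappa\in[2^{-s},1)$, and for small
$\eps$,
\begin{equation}\label{eq:far}
\|F(y)\|\le\eps\quad\Longrightarrow\quad\|y\|\ge c\,\eps^{\kappa-1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i): The maximum of $y^T(\cA X-b)-\frac12\|X-W\|^2+p^*$ over $X\succeq0$ is
attained only at $X(y)$, and equals $\theta(y)$. This gives the first four
claims. The first identity in \eqref{eq:gap} follows on substituting
$b^Ty=\ip{\bar X}{X(y)-Z(y)-W}$. The second is Fenchel duality.

Item (ii): The bound on $X(y)$ follows from \eqref{eq:gap}. Take
$\hat X\in\relint\cF$, so that $\hat X\succeq cVV^T$. Since
$\cA(\hat X-\bar X)=0$,
\[
c\tr(V^TZV)\le\ip Z{\hat X}=\ip Z{\bar X}+\ip{X-W}{\hat X-\bar X},
\]
and the right side is bounded.

Item (iii): A root $\bar y$ gives $\omega(t)\le t\|\bar y\|$. Suppose there is no
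root. A matrix $X$ that attains $\omega(t)$ has $\|X-W\|\le\|\bar X-W\|$, so
\eqref{eq:sturm} gives $\omega(t)=O(t^{2^{-s}})$. Minimizers $y_t$ in
\eqref{eq:gap} therefore have $\theta(y_t)\to0$. A cluster point would be a root,
so $\omega(t)/t\ge\|y_t\|\to\infty$. The Puiseux expansion of $\omega$ now yields
$\kappa$.

If $\|F(y)\|\le\eps$, then
$\theta(y)=y^TF(y)-v(F(y))\le\eps\|y\|+\omega(\eps)$. Also
$\omega(2\eps)\le\theta(y)+2\eps\|y\|$. Hence
$3\eps\|y\|\ge\omega(2\eps)-\omega(\eps)\sim c(2^\kappa-1)\eps^\kappa$.
\end{proof}

\section{Limit Jacobians and Degeneracy}\label{sec:limit}

Since $\inf\theta=0$, the following objects exist whether or not $F$ has a root.
They include every Jacobian at every root.

\begin{definition}
A \emph{limit Jacobian} is a limit of matrices $J_k\in\cJ(y_k)$ with
$\theta(y_k)\to0$.
\end{definition}

Along such a sequence $X(y_k)\to\bar X$, but $Z(y_k)$ may diverge. The next
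inequality lets us use only the part of $Z$ that stays bounded.

\begin{lemma}\label{lem:lower}
Let $\Pi$ be an orthogonal projector on $\R^n$, and let $X=X(y)$, $Z=Z(y)$,
$J\in\cJ(y)$. Then
\[
\|\Pi HX^{1/2}\|^2\le(\|X\|+\|\Pi Z\Pi\|)\,h^TJh\qquad\text{for all }h\in\R^m.
\]
\end{lemma}
\begin{proof}
Work in the basis $U$. Put $K=\Pi H$, $D=KX+XK^T$ and $a=\|KX^{1/2}\|$, so that
$\ip HD=2a^2$. The entry $D_{ij}$ vanishes unless $i$ or $j$ is in $\alpha$, that
is, unless $\Omega^-_{ij}>0$. For $i\in\alpha$ and $j\notin\alpha$ we have
$D_{ij}=\mu_iK_{ji}$ and $1/\Omega^-_{ij}=1+|\mu_j|/\mu_i$. Therefore
\[
\sum_{\Omega^-_{ij}>0}\frac{D_{ij}^2}{\Omega^-_{ij}}
=\|D\|^2+2\ip Z{KXK^T}\le4(\|X\|+\|\Pi Z\Pi\|)a^2 .
\]
By the Cauchy--Schwarz inequality, $4a^4$ is at most this sum times
$h^TJ^-(y)h$. Finally $J^-(y)\preceq J$.
\end{proof}

\begin{theorem}\label{thm:limit}
For every feasible instance of \eqref{eq:bap} the following hold.
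\begin{enumerate}[(i)]
\item The null space of every limit Jacobian is contained in $\cN$. In
particular, its nullity is at most $\ips(\cF)+\bar\nu$.
\item The null space of some limit Jacobian contains $\cI$.
\item If $\cF$ is strictly feasible, or if the reduced problem is strictly
complementary, then some limit Jacobian has null space exactly $\cN$.
\item The point $\bar X$ is degenerate if, and only if, some limit Jacobian is
singular.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (i): Apply Lemma~\ref{lem:lower} with $\Pi=VV^T$ and use
Lemma~\ref{lem:dual}(ii). A limit Jacobian $J$ then satisfies
$\|V^TH\bar X^{1/2}\|^2\le C\,h^TJh$.

Item (ii): Let $S\succeq0$, let $Q$ be an orthonormal basis of $\nul S$, and let
$B$ be symmetric with $Q^TBQ\succ0$. Block inversion shows that
$B+\tau S\succ0$ for large $\tau$, and that
\[
(B+\tau S)^{-1}\to Q(Q^TBQ)^{-1}Q^T\qquad(\tau\to\infty).
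\]
Take $\hat y,\hat Y$ from \eqref{eq:red} and fix $\xi$ with $\xi I\succ\hat Y$.
Apply this fact successively to $S_s,\dots,S_1$, choosing $\tau_s$ first and
$\tau_1$ last. We obtain points $y_k=\hat y-\sum_i\tau_{i,k}\lambda^i$ with
\[
\xi I-Y(y_k)\succ0,\qquad (\xi I-Y(y_k))^{-1}\to V(\xi I-\hat Y)^{-1}V^T .
\]
So the $r$ largest eigenvalues of $Y(y_k)$ tend to those of $\hat Y$, and the
others tend to $-\infty$. Along a subsequence, $J^-(y_k)$ converges to some $J$,
and the first $r$ eigenvectors converge to $V\hat U$, where $\hat U$ diagonalizes
$\hat Y$. Thus $X(y_k)\to\bar X$. Since $b^Ty_k=b^T\hat y$,
\[
\ip{Z(y_k)}{\bar X}=\ip{X(y_k)}{\bar X}-\ip{\hat Y}{P(\hat Y)}\to0 .
\]
By \eqref{eq:gap}, $J$ is a limit Jacobian. In \eqref{eq:form} we have
$\Omega^-_{ij}\to0$ when $\max(i,j)>r$, and the leading $r\times r$ block of
$\tilde H$ tends to $\hat U^TV^THV\hat U$. Hence $h^TJh=0$ for $h\in\cI$.

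Item (iii): Under strict feasibility a root exists and $\cN=\cD$, so
\eqref{eq:root} applies. Now let $\hat Y$ be nonsingular, and take $J$ as in
item (ii). Then $\Omega^-_{ij}\to0$ unless $i,j\le r$ and one of these two
indices belongs to a positive eigenvalue of $\hat Y$. For such $i,j$ and
$h\in\cN$ we have $\tilde H_{ij}\to0$. So $\cN\subseteq\nul J$, and item (i)
gives equality.

Item (iv): Under strict feasibility $\cN=\cD$, and items (i) and (iii) apply.
Otherwise $\{0\}\ne\cE\subseteq\cD\cap\cI$. Then $\bar X$ is degenerate, and
item (ii) supplies a singular limit Jacobian.
\end{proof}

\begin{remark}
Some hypothesis is needed in item (iii). Take $b=0$ and
\[
Y(y)=\begin{bmatrix}y_1&1\\1&y_2\end{bmatrix}\oplus
\begin{bmatrix}-y_1&1\\1&y_2\end{bmatrix}.
\]
Then $\bar X=0$ and $\cN=\R^2$. If $X(y)\to0$, then $y_1\to0$ and
$y_2\to-\infty$. The block with corner $|y_1|$ has a positive eigenvalue, and its
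eigenvector tends to the first coordinate vector of that block. So every limit
Jacobian has $J_{11}\ge1$.
\end{remark}

\section{The Rate of Ill-Conditioning}\label{sec:rate}

Theorem~\ref{thm:limit} describes the singularity that can occur. We now turn to
the singularity that no choice of iterates can avoid.

\subsection{Upper and Lower Estimates}

The upper estimate comes from differentiating along a curve of nearly best
points.

\begin{lemma}\label{lem:curve}
There is a semialgebraic curve $y(\eps)$ with $\|F(y(\eps))\|\le\eps$ and
$\Lambda(\eps)\le2\lmin(J^+(y(\eps)))$. As $\eps\downarrow0$, it either converges
to a root $\bar y$ or tends to infinity. Put $\delta(\eps)=\|y(\eps)-\bar y\|$ in
the first case and $\delta(\eps)=\|y(\eps)\|$ in the second. Then
\[
\delta(\eps)\Lambda(\eps)=O(\eps).
\]
\end{lemma}
\begin{proof}
The set in \eqref{eq:Lambda} is nonempty because $\inf\theta=0$. Semialgebraic
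selection gives the curve, and its Puiseux expansion gives the two cases. Unless
$\delta$ vanishes for all small $\eps$, the expansion also gives
$\|y'(\eps)\|\asymp\delta(\eps)/\eps$. Since $F(y(\eps))=O(\eps)$, its derivative
is bounded. The rank of $Y(y(\eps))$ is constant for small $\eps$, so
Lemma~\ref{lem:chain} yields $\lmin(J^+)\|y'\|\le\|J^+y'\|=O(1)$.
\end{proof}

For the lower estimate we use that the inverse Jacobian is the Hessian of $v$.
On average, the Hessian of a convex function is controlled by the size of the
function.

\begin{lemma}\label{lem:avg}
Let $\cB\subseteq\cU$ be an open ball and let $\eta>0$. Suppose that the
functions $g_t(u)=t^{-\eta}v(tu)$ are uniformly bounded on $\cB$ for small $t>0$.
Then for almost every $u\in\cB$ the following hold.
\begin{enumerate}[(i)]
\item For small $t$, the equation $F(y)=tu$ has a unique solution $y_u(t)$, and
$\cJ(y_u(t))$ consists of the nonsingular matrix $J_u(t)=F'(y_u(t))$.
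\item The limit $M(u)=\lim_{t\downarrow0}t^{2-\eta}J_u(t)^{-1}$ exists and is
finite.
\end{enumerate}
In particular, $\Lambda(\eps)\ge c\,\eps^{2-\eta}$ for small $\eps$.
\end{lemma}
\begin{proof}
Item (i): The points where $\rank Y(y)$ is not maximal form a proper algebraic
subset of $\R^m$. Let $\Sigma$ consist of its image under $F$ together with the
critical values of $F$ on its complement. The set $\Sigma$ is semialgebraic. It
has measure zero, by the Lipschitz continuity of $F$ and Sard's theorem.

For $u\in\cU\setminus\Sigma$, the set $F^{-1}(u)=\partial v(u)$ is nonempty and
convex, and its points are isolated. So it is a single point $y$. By the inverse
function theorem, $v$ is smooth near $u$, with $\nabla v(u)=y$ and
$\nabla^2v(u)=F'(y)^{-1}$. By Fubini's theorem, for almost every $u$ the set
$\{t\in(0,1):tu\in\Sigma\}$ has measure zero, and is therefore finite.

Item (ii): For these $u$ and small $t$,
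\[
\nabla g_t(u)=t^{1-\eta}y_u(t),\qquad\nabla^2g_t(u)=t^{2-\eta}J_u(t)^{-1}.
\]
Let $w\in\R^m$ and $0\le\varphi\in C_c^\infty(\cB)$. The second difference
quotients of $g_t$ in the direction $w$ are nonnegative. Integrate them against
$\varphi$ and move the differences onto $\varphi$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\int\varphi\;w^T\nabla^2g_t\,w\,du\le\int g_t\,\partial_w^2\varphi\,du .
\end{equation}
The right side is bounded as $t\downarrow0$. For fixed $u$, the function
$t\mapsto w^T\nabla^2g_t(u)w$ is semialgebraic, so it has a limit in
$[0,\infty]$. By Fatou's lemma again, this limit is finite almost everywhere.
Taking $w=e_1,\dots,e_m$ shows that the positive definite matrix
$\nabla^2g_t(u)$ stays bounded. Being semialgebraic in $t$, it converges.
\end{proof}

\subsection{The Exponent, Strong Duality, and Singularity Degree}

\begin{theorem}\label{thm:rate}
For every feasible instance of \eqref{eq:bap} there is a rational $\rho\ge0$ with
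$\Lambda(\eps)\asymp\eps^\rho$. Moreover:
\begin{enumerate}[(i)]
\item Suppose that $F$ has a root. If $J^+$ is nonsingular at some root, then
$\rho=0$. Otherwise $2/3\le\rho\le1$.
\item If $F$ has no root, then $\rho=2-\kappa$, with $\kappa$ as in
Lemma~\ref{lem:dual}. Hence $1<\rho\le2-2^{-s}$.
\item If $s=1$, then $\rho\le4/3$ or $\rho=3/2$.
\end{enumerate}
In particular, strong duality fails if, and only if, $\rho>1$.
\end{theorem}
\begin{proof}
Let $\cB$ be a ball whose closure lies in $\cU$. For $u\in\cB$ and $0<t\le1$,
\[
-\omega(t\|u\|)\le v(tu)\le tv(u).
\]
So Lemma~\ref{lem:avg} applies, with $\eta=1$ if there is a root and with
$\eta=\kappa$ if there is none. Thus $\Lambda$ is positive, bounded and
semialgebraic. Hence $\rho$ exists, and $\rho\le2-\eta$.

Item (i): It remains to show that $\Lambda(\eps)=O(\eps^{2/3})$ when $J^+$ is
singular at every root. Take the curve of Lemma~\ref{lem:curve}. If it tends to
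infinity, then $\Lambda(\eps)=O(\eps)$. So let it converge to $\bar y$, and let
$h$ be a unit vector in $\nul J^+(\bar y)$. Let $\bar\Pi_+$ and $\bar\Pi_0$ be the
spectral projectors of $Y(\bar y)$ for its positive and zero eigenvalues. By
\eqref{eq:form},
\[
\bar\Pi_+H=0,\qquad\bar\Pi_0H\bar\Pi_0=0 .
\]
At $y=y(\eps)$, the eigenvalues of $Y(y)$ form three clusters, near the positive,
zero and negative eigenvalues of $Y(\bar y)$. The projectors of these clusters
differ by $O(\delta)$ from those at $\bar y$. We split the sum \eqref{eq:form}
accordingly.

The terms with an index in the positive cluster, or with both indices in the
zero cluster, total $O(\delta^2)$. Those with both indices in the negative
cluster vanish. For $i$ in the zero cluster and $j$ in the negative cluster,
Weyl's inequality gives
\[
\Omega^+_{ij}\le C\max(\mu_i,0)\le C\|X(y)-\bar X\|.
\]
Since $P$ is firmly nonexpansive,
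$\|X(y)-\bar X\|^2\le F(y)^T(y-\bar y)\le\eps\delta$. Together with
Lemma~\ref{lem:curve}, this yields
\[
\Lambda(\eps)\le C\min\{\eps/\delta,\ \delta^2+\sqrt{\eps\delta}\}.
\]
Use the first bound if $\delta\ge\eps^{1/3}$ and the second otherwise.

Item (ii): The curve of Lemma~\ref{lem:curve} tends to infinity, and
$\delta(\eps)\ge c\,\eps^{\kappa-1}$ by \eqref{eq:far}. So
$\Lambda(\eps)=O(\eps^{2-\kappa})$.

Item (iii): By items (i) and (ii), we may assume that there is no root and that
$\kappa>1/2$. We must show $\kappa\ge2/3$. Let $y_t$ be a minimizer in
\eqref{eq:gap}, and put $Z_t=Z(y_t)$. Then $\theta(y_t)=O(t^\kappa)$ and
$\|y_t\|=O(t^{\kappa-1})$. Hence $X(y_t)\to\bar X$ and
\[
\|Z_t\bar X\|^2\le\|\bar X\|\,\|Z_t\|\,\ip{Z_t}{\bar X}=O(t^{2\kappa-1})\to0 .
\]
By Lemma~\ref{lem:dual}(ii), $V^TZ_tV$ converges along a sequence $t\downarrow0$.
The distance from $Z_t$ to the affine space $\bar X-W+\range\cA^*$ tends to zero,
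and the image of this space under $Z\mapsto(Z\bar X,V^TZV)$ is closed. So there
is $y^\circ$ such that
\begin{equation}\label{eq:Zcirc}
Z^\circ=\bar X-W-\cA^*y^\circ\quad\text{satisfies}\quad
Z^\circ\bar X=0,\quad V^TZ^\circ V\succeq0 .
\end{equation}
Partition matrices according to
$\R^n=\range\bar X\oplus(\range V\cap\nul\bar X)\oplus\nul V^T$. The first block
row of $Z^\circ$ is zero, and $Z^\circ_{22}\succeq0$.

Let $X\succeq0$ with $\|\cA X-b\|\le t$, and put $\delta=\|X-\bar X\|$. Since
$s=1$, there is a certificate $\lambda$ with $\nul\cA^*\lambda=\range V$. From
$\ip{\cA^*\lambda}X=\lambda^T(\cA X-b)$ we get $\tr X_{33}\le Ct$. Also
$\tr X_{22}\le C\delta$, so $\|X_{23}\|^2\le C\delta t$. Therefore
\[
\tfrac12\|X-W\|^2-p^*=\tfrac12\delta^2+\ip{Z^\circ}X+(\cA X-b)^Ty^\circ
\ge\tfrac12\delta^2-C\sqrt{\delta t}-Ct .
\]
Minimizing over $\delta\ge0$ gives $\omega(t)=O(t^{2/3})$, that is,
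$\kappa\ge2/3$.
\end{proof}

\begin{remark}
Under the hypothesis of \cite[Theorem 5.6]{IJTW}, item (i) has a geometric form.
Let $\bar y$ be a strictly complementary root, and let $N$ be a basis of
$\nul\bar X$. The set of roots is $\{y\in\bar y+\cD:N^TY(y)N\preceq0\}$, and the
inequality is strict at $\bar y$. So the normal cone of this set at a root $y$ is
$\cD^\perp+\cA(U_\beta\,\mathbb S^{|\beta|}_+U_\beta^T)$. The orthogonal
complement of this cone is $\nul J^+(y)$. Thus $\rho=0$ exactly when the set of
roots has a vertex, that is, a point with a full-dimensional normal cone. This
is a semidefinite counterpart of the extreme point criterion in \cite{DFL}.
\end{remark}

\subsection{Small Eigenpairs and Exposing Vectors}

We call $t\mapsto y_u(t)$ a \emph{Newton path}, since the Newton step at $y_u(t)$
is $d_u(t)=-J_u(t)^{-1}tu=-t\,y_u'(t)$.

\begin{theorem}\label{thm:path}
Suppose that $F$ has no root. For almost every $u\in\cU$ the following hold as
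$t\downarrow0$.
\begin{enumerate}[(i)]
\item There is a solution $\lambda=\lambda(u)$ of \eqref{eq:aux} with
\[
t^{\rho-1}y_u(t)\to-\lambda,\qquad t^{\rho-1}d_u(t)\to-(\rho-1)\lambda .
\]
\item We have $\lmin(J_u(t))\asymp t^\rho$. At most $\dim\cE$ eigenvalues have
this order, and all cluster points of their unit eigenvectors lie in $\cE$.
\item At least $m-\dim\cD$ eigenvalues of $J_u(t)$ are bounded below by
$ct^{\rho-1}$, and at least $m-\dim\cN$ are bounded below by $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Cover $\cU$ by countably many balls $\cB$ with closure in $\cU$, and apply
Lemma~\ref{lem:avg} with $\eta=\kappa=2-\rho$. Then
$t^\rho J_u(t)^{-1}\to M(u)\succeq0$.

Item (i): We have $t^\rho y_u'(t)\to M(u)u$. Integration gives both limits, with
$\lambda=M(u)u/(\rho-1)$. By \eqref{eq:far}, $\lambda\ne0$. Next,
\[
\theta(y_u(t))=t\,u^Ty_u(t)-v(tu)=O(t^\kappa).
\]
So $X\to\bar X$ and $\ip Z{\bar X}\to0$ along the path. Hence
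$\cA^*\lambda=\lim t^{\rho-1}Z\succeq0$ and
$b^T\lambda=\ip{\cA^*\lambda}{\bar X}=0$. Also $\cA^*\lambda\ne0$, since $\cA^*$
is injective.

Item (ii): By item (i), $M(u)\ne0$. It suffices to show that
$\range M(u)\subseteq\cE$. Let $w\perp\cE$. The right side of \eqref{eq:fatou}
equals $-\int(w^T\nabla g_t)\,\partial_w\varphi\,du$. The functions $g_t$ are
convex and uniformly bounded on $\cB$, so they are uniformly Lipschitz on the
support of $\varphi$. Moreover $w^T\nabla g_t(u)\to-w^T\lambda(u)=0$ almost
everywhere. By dominated convergence the right side of \eqref{eq:fatou} tends to
zero. Fatou's lemma gives $w^TM(u)w=0$ almost everywhere. Now let $w$ run through
a basis of $\cE^\perp$.

Item (iii): Along the path $\|Z\|=O(t^{1-\rho})$ and $X\to\bar X$.
Lemma~\ref{lem:lower} with $\Pi=I$ gives $h^TJ_u(t)h\ge ct^{\rho-1}\|h\|^2$ on
$\cD^\perp$. With $\Pi=VV^T$ and Lemma~\ref{lem:dual}(ii), it gives
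$h^TJ_u(t)h\ge c\|h\|^2$ on $\cN^\perp$. Apply the Courant--Fischer theorem.
\end{proof}

If $\dim\cE=1$, for instance when $\ips(\cF)=1$, the eigenvector of the smallest
eigenvalue thus converges, up to sign, to a certificate. This supports the
procedure used in \cite[Section 6]{IJTW}. In the following case the order of
every eigenvalue is determined. Its rank condition is automatic when
$s=\dim\cE=1$.

\begin{corollary}
In Theorem~\ref{thm:path}, suppose that $\bar X\in\relint\cF$ and
$\rank\cA^*\lambda(u)=n-r$. Then $J_u(t)$ has exactly $\dim\cD$ eigenvalues of
order $t^{3/2}$, exactly $\ips(\cF)-\dim\cD$ of order $t^{1/2}$, and exactly
$m-\ips(\cF)$ of order $1$.
\end{corollary}
\begin{proof}
Here $s=1$, $\cN=\cI$ and $\cD=\{h:HV=0\}$. If $\kappa>1/2$, then
\eqref{eq:Zcirc} gives $Z^\circ V=0$. For large $\tau$ we would have
$Z^\circ+\tau\cA^*\lambda\succeq0$, making $y^\circ-\tau\lambda$ a root. So
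$\rho=3/2$.

Along the path, $X\to\bar X$ and $t^{1/2}Z\to\cA^*\lambda$. Hence $Y$ has $r$
positive eigenvalues of order $1$ and $n-r$ negative ones of order $t^{-1/2}$,
and $\Omega^\pm_{\alpha\gamma}=O(t^{1/2})$. From
$\ip{\cA^*\lambda}X=t\lambda^Tu$ we get $(I-VV^T)U_\alpha=O(t^{1/2})$. For unit
$h\in\cI$ this gives $\tilde H_{\alpha\alpha}=O(t^{1/2})$, so \eqref{eq:form} is
$O(t^{1/2})$. For unit $h\in\cD$ it gives $\tilde H_{\alpha\alpha}=O(t)$ and
$\tilde H_{\alpha\gamma}=O(t^{1/2})$, so \eqref{eq:form} is $O(t^{3/2})$.
Theorem~\ref{thm:path} supplies the matching lower bounds.
\end{proof}

\begin{remark}
The regularized step $-(J+\sigma I)^{-1}F(y)$ of \cite{IJTW} has bounded length
if $\sigma\ge c\|F(y)\|$. When $F$ has no root, \eqref{eq:far} shows that any such
rule needs at least $c\,\eps^{1-\rho}$ iterations to reach a small residual
$\eps$.
\end{remark}

\section{Instances for Every Exponent}\label{sec:ex}

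We now show that Theorem~\ref{thm:rate} lists all restrictions on $\rho$. Below,
$p<q$ are nonnegative integers with $q\ge3$, and $a=p/q$. We use the blocks
\[
T_k=\begin{bmatrix}z_{k-1}&z_k\\z_k&z_{k+1}\end{bmatrix},
\]
which are positive semidefinite when $z$ is a positive geometric sequence.

\begin{lemma}\label{lem:tower}
Let $t>0$ and $\zeta_k=|z_k|+t$. If $T_k\succeq-tI$ for $i<k<q$, then
\[
\zeta_k\le C\,\zeta_i^{(q-k)/(q-i)}\zeta_q^{(k-i)/(q-i)}\qquad(i\le k\le q),
\]
where $C$ depends only on $i$ and $q$.
\end{lemma}
\begin{proof}
Both $|z_k|$ and $t$ are at most $\sqrt{\zeta_{k-1}\zeta_{k+1}}$. So
$k\mapsto\log\zeta_k+k^2\log2$ is convex.
\end{proof}

\subsection{With Strict Feasibility}

In this subsection $b=0$, and we specify $W$ and $\cA$ through $Y(y)$. In both
examples $W\preceq0$, so $\bar X=0$ and $\theta(y)=\frac12\|X(y)\|^2$.

\begin{example}[$s=0$, $\rho=1$]\label{ex:disc}
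Let $Y(y)=\left[\begin{smallmatrix}y_1-1&y_2\\y_2&-y_1-1\end{smallmatrix}\right]$.
Then $I\in\cF$ and $\theta(y)=\frac12\max(\|y\|-1,0)^2$. For $\|y\|\le1$ the
matrix $J^+(y)$ has rank at most one. For $\|y\|>1$ its eigenvalues are $1$ and
$\|F(y)\|/\|y\|$. So $\Lambda(\eps)=\eps/(1+\eps)$.
\end{example}

\begin{example}[$s=0$, $2/3\le\rho<1$]\label{ex:slater}
Let $0<a\le1/2$. Let $y=(w,z_p,\dots,z_{q-1})$ with $w\in\R^2$, put $z_q=0$, and
set
\begin{equation}\label{eq:exY}
-Y(y)=\begin{bmatrix}z_{2p}&w^T\\w&I_2\end{bmatrix}\oplus
\begin{bmatrix}z_{2p}&z_p\\z_p&1\end{bmatrix}\oplus T_{p+1}\oplus\dots\oplus T_{q-1}.
\end{equation}
We claim that $s=0$ and $\rho=(2-2a)/(2-a)$. These values fill
$\mathbb Q\cap[2/3,1)$.

Suppose $\|X(y)\|\le t\le1$, so that $-Y(y)\succeq-tI$. The second block gives
$\zeta_p^2\le C\zeta_{2p}$. Lemma~\ref{lem:tower} with $i=p$, $k=2p$ and
$\zeta_q=t$ then gives $\zeta_p\le Ct^a$. Using the lemma again,
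$\zeta_k\le Ct^{k/q}$ for all $k$. The first block gives $\|w\|\le Ct^a$. So
$\|y\|\le Ct^a$. With the convexity of $\theta$, this shows
\begin{equation}\label{eq:growth}
\theta(y)\ge c\min\{\|y\|^{2/a},\|y\|\}.
\end{equation}
A certificate $\lambda$ would have $\theta(-\lambda)=0$, so $s=0$. Taking
conjugates in \eqref{eq:growth} gives $0\le v(u)\le C\|u\|^{2/(2-a)}$ for small
$u$. By Lemma~\ref{lem:avg}, $\rho\le(2-2a)/(2-a)$.

For the reverse inequality, let $\|F(y)\|\le\eps=t^{2-a}$ with $t$ small, and
write $X=X(y)$. By convexity $\theta(y)\le\eps\|y\|$. So \eqref{eq:growth} gives
$\|y\|\le Ct^a$ and $\|X\|\le Ct$. Let $y^\circ$ have $w=0$ and $z_k=t^{k/q}$. Let
$G$ be the matrix \eqref{eq:exY} at $y^\circ$, but with $z_q=t$ in place of $0$.
Then $G\succeq t^{2a}e_1e_1^T$ and $\|G+Y(y^\circ)\|\le Ct$. Hence
\[
t^{2a}X_{11}\le\ip GX\le Ct^2-\ip{Y(y^\circ)}X
=Ct^2-\|X\|^2+F(y)^T(y-y^\circ)\le Ct^2 .
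\]
Let $w^\perp\in\R^2$ be a unit vector orthogonal to the component $w$ of $y$, and
let $h=(w^\perp,0)$. The vector $g=(0,w^\perp,0,\dots,0)$ is an eigenvector of
$Y(y)$ with eigenvalue $-1$, and $H=-(e_1g^T+ge_1^T)$. Taking $g$ as a column of
$U$ in \eqref{eq:form}, we find
\[
h^TJ^+(y)h\le2\sum_i\max(\mu_i,0)\,U_{1i}^2=2X_{11}\le C\eps^{(2-2a)/(2-a)} .
\]
This proves the claim.
\end{example}

\subsection{Without Strong Duality}

Here we describe $\{X:\cA X=b\}$ as the image of an injective affine map $L(x)$
with $L(0)\succeq0$. Let $\ell$ be a linear form that is nonnegative wherever
$L(x)\succeq0$. By injectivity we can choose $W$ so that
\[
\tfrac12\|L(x)-W\|^2=\psi(x)+\ell(x)+\text{const},\qquad
\psi(x)=\tfrac12\|L(x)-L(0)\|^2 .
\]
Then $\bar X=L(0)$, and $\psi$ is a positive definite quadratic form. Put
\[
\tilde\omega(t)=-\min\{\psi(x)+\ell(x):L(x)\succeq-tI\}.
\]
The minimizers that define $\omega$ and $\tilde\omega$ are bounded. Adding $tI$
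to $L(x)$ shows that $\tilde\omega(t)\le\omega(Ct)+Ct$. Projecting onto the image
of $L$ shows that $\omega(t)\le\tilde\omega(Ct)+Ct$. So, if
$\tilde\omega(t)\asymp t^\kappa$ with $\kappa<1$, then $\omega(t)\asymp t^\kappa$,
there is no root, and $\rho=2-\kappa$.

\begin{example}[$s=1$, $\rho=3/2$]\label{ex:half}
Let $L(z_0)=\left[\begin{smallmatrix}1&z_0\\z_0&0\end{smallmatrix}\right]$ and
$\ell=-z_0$. Then $s=1$. The relaxed constraint is $z_0^2\le t(1+t)$, so
$\kappa=1/2$.
\end{example}

\begin{example}[$s=1$, $1<\rho\le4/3$]\label{ex:one}
Let $0\le a<1$ and $x=(z_0,\dots,z_q,w)$, and set
\[
L(x)=T_1\oplus\dots\oplus T_{q-1}\oplus\begin{bmatrix}z_p&w\\w&0\end{bmatrix},
\qquad\ell(x)=z_q-w .
\]
Feasible points have $w=0$ and $z_q\ge0$. One FR step removes the last row and
column. What remains is positive definite at $z_k=2^{k^2}$, so $s=1$. We claim
that $\kappa=2/(3-a)$. These values fill $\mathbb Q\cap[2/3,1)$.

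Let $L(x)\succeq-tI$ with $t\le1$, and put $\Phi=\psi(x)+\zeta_q$. Then
$\zeta_0\le C\Phi^{1/2}$ and $\zeta_q\le\Phi$. Lemma~\ref{lem:tower} gives
$w^2\le t\zeta_p\le Ct\,\Phi^{(1+a)/2}$. Since $z_q\ge-t$,
\[
\psi+\ell\ge\Phi-3t-Ct^{1/2}\Phi^{(1+a)/4}\ge-Ct^{2/(3-a)} .
\]
Conversely, let $\delta=t^{1/(3-a)}$ and $0<\tau\le1$. Take
$z_k=\tau^2\delta^{1+k/q}$ and $w=\sqrt{tz_p}=\tau\delta^2$. Then
$L(x)\succeq-tI$ and $\psi+\ell\le(C\tau^2-\tau)\delta^2$. A small fixed $\tau$
proves the claim.
\end{example}

\begin{example}[Higher singularity degree]\label{ex:high}
Let $0\le a<1$ and let $j\ge0$ be an integer. The variables are
$z_0,\dots,z_{q-1}$ and $w_1,\dots,w_j$. Put $z_q=0$, $w_0=z_p$ and $\ell=-w_j$.
Let $L(x)$ be the direct sum of the blocks
\[
\begin{bmatrix}1&z_0\\z_0&0\end{bmatrix},\qquad
T_k\ \text{ and }\ [\,z_0-z_k\,]\quad(0<k<q),\qquad
\begin{bmatrix}1&w_i\\w_i&w_{i-1}\end{bmatrix}\quad(1\le i\le j).
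\]
We claim that $s\le\max\{2,j+1\}$ and $\kappa=(1+a)2^{-j-1}$. For fixed $j$ these
values fill $\mathbb Q\cap[2^{-j-1},2^{-j})$.

Suppose that a positive combination of some diagonal entries equals, identically
in $x$, a multiple of an entry in a row already removed. This identity is an FR
step that removes the rows of those diagonal entries. The first step removes the
second row of the first block, which contains $z_0$. The diagonal entries of the
forms $z_k$ and $z_0-z_k$ have a positive combination that is a multiple of
$z_0$. So the second step removes all their rows. If $j\ge1$, these include the
row with diagonal entry $w_0$, which contains $w_1$. For $i=2,\dots,j$, one
further step removes the row with diagonal entry $w_{i-1}$. An identity matrix
remains. This proves the bound on $s$, and shows that only $x=0$ is feasible.

If $L(x)\succeq-tI$, then $\zeta_0\le Ct^{1/2}$ and $\zeta_q=t$. So
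$|w_0|\le Ct^{(1+a)/2}$ by Lemma~\ref{lem:tower}. From
$w_i^2\le(1+t)(w_{i-1}+t)$ we get $|w_j|\le Ct^\kappa$. Conversely, take
$z_k=t^{(1+k/q)/2}$ for $k<q$, and $w_i=\sqrt{w_{i-1}}$. Then $L(x)\succeq-tI$,
$\ell=-t^\kappa$, and $\psi=O(t+t^{2\kappa})=o(t^\kappa)$.
\end{example}

\subsection{The Complete List}

\begin{theorem}\label{thm:all}
Let $s\ge0$ be an integer. The set of exponents $\rho$ of the instances with
$\sd(\cF)=s$ is
\[
\{0\}\cup\left(\mathbb Q\cap[\tfrac23,\,2-2^{-s}]\right)\quad\text{if }s\ne1,
\qquad
\{0,\tfrac32\}\cup\left(\mathbb Q\cap[\tfrac23,\tfrac43]\right)\quad\text{if }s=1 .
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rate} excludes all other values.
Examples~\ref{ex:disc}--\ref{ex:high} realize each listed positive value with
singularity degree at most $s$; for $s\ge2$ take $j=0,\dots,s-1$ in
Example~\ref{ex:high}. By Theorem~\ref{thm:rate}, the example with
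$\rho=2-2^{-s}$ has singularity degree exactly $s$. Keep its constraints and
replace $W$ by a feasible point. Then $0$ is a root and $J^+(0)=\cA\cA^*\succ0$.
This gives an instance with singularity degree $s$ and $\rho=0$.

It remains to raise the singularity degree of the other examples to $s$. The
direct sum of two instances has $W=W_1\oplus W_2$ and imposes the two sets of
constraints on the two diagonal blocks. Then $F=(F_1,F_2)$ and
$J^+=J_1^+\oplus J_2^+$, so its exponent is the larger of the two exponents. In an
FR step for the sum, both terms of $b^T\lambda$ are nonnegative by feasibility,
and hence zero. So such a step is exactly a pair of steps for the summands, one
of which may be trivial. The singularity degree of the sum is therefore the
larger of the two degrees. Now take the direct sum of each example with the
instance just constructed.
\end{proof}

\section{Conclusions}\label{sec:concl}

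The equivalence between degeneracy and singularity of the Jacobian holds for
every feasible BAP once Jacobians at a root are replaced by limit Jacobians. The
ill-conditioning that cannot be avoided follows a power law. Its exponent
detects the failure of strong duality, and Theorem~\ref{thm:all} lists its
possible values for each singularity degree.

The upper bound $\lmin(J)\le C\eps^\rho$ applies at every point with residual at
most $\eps$, and hence to the iterates of any method. The statements on
eigenvectors and Newton directions are proved only along almost every continuous
Newton path. We have not proved them for the discrete regularized iterates.

\end{document}
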